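\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Minimax linear prediction under strong mixing,\\ with and without independent innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary series is often forecast by fitting a linear model or a neural network to its recent values, with the Wold decomposition as justification. Ma and Safikhani bounded the error of this procedure for bounded, exponentially $\alpha$-mixing series with independent innovations. We determine how far their bound can be improved, and what is achievable without independence. Suppose only that the series is bounded, that its spectral density is bounded away from zero, and that $\alpha(k)\lesssim k^{-a}$. The minimax rate for learning the best linear predictor is then $n^{-a/2}$ for $a<1$, $n^{-(2a-1)/(a+1)}$ for $1<a\le(1+\sqrt3)/2$, and $n^{-2a/(2a+1)}$ for larger $a$. No smoothness is assumed, and the lower bounds cover non-linear predictors. For every $a>1$, least squares auto-regression misses this rate by a power of $n$, even if an oracle chooses its order in $\{0,\dots,\lfloor\sqrt n\rfloor\}$. We also find the exact rates for independent innovations. Under the assumptions of Ma and Safikhani the answer is $\log n/n$, whatever the decay exponent of the coefficients.
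\end{abstract}

\section{Introduction}
Regressing a time series on its last $d$ values is the most common way to forecast it. The usual argument for its generality is that a stationary series with a well-behaved spectral density has an AR($\infty$) representation. The errors in that representation are only uncorrelated, while much of the theory takes them to be independent. In this work we ask how well the best linear predictor can be learned when all that is known about the dependence is a strong mixing rate.

For auto-regressive fitting, \cite{shibata} shows that AIC performs as well as the best order, and \cite{jirak} extend this to dependent innovations under a physical dependence condition. Guarantees for selecting the memory or the model of a weakly dependent series are given in \cite{modha,alquier}. Minimax rates are available when the regularity of the series is postulated. For example, \cite{gz} obtain the rate $\log n/n$ for Gaussian series with exponentially decaying AR coefficients, and \cite{neumann} studies wavelet thresholding for a spectral density in a given Besov ball, under cumulant conditions.

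The theory of sparse ReLU networks \cite{sh} has been carried over to mixing data in \cite{ms,kurisu,kengne}, mainly with a fixed number of inputs. Ma and Safikhani \cite[Theorem 2]{ms} also treat the AR($\infty$) model. They assume that the series is bounded and exponentially $\alpha$-mixing, that its innovations are independent, and that its coefficients satisfy $\sum_j(1+j)^\nu|\phi_j|\le M$. For a network with $d\asymp n^{1/(\nu+1)}$ inputs they obtain the rate $n^{-\nu/(\nu+1)}\log^5n$. They point out that independence goes beyond what the Wold decomposition provides, and they propose weakening the mixing condition. They give no lower bound.

We address these three points. Theorem~\ref{th1} gives the minimax rate without independence, at every polynomial mixing rate, up to a logarithm at the single exponent $a=1$. To our knowledge, no minimax rate for linear prediction under strong mixing alone was known. Theorem~\ref{th2} shows that choosing a lag and fitting by least squares cannot reach this rate. Theorem~\ref{th3} gives the exact rates in the model of \cite{ms} under exponential mixing, polynomial mixing and no mixing.

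The starting point is that strong mixing itself makes the spectral density smooth. For the maximal linear correlation coefficient, such smoothness is classical and holds in the uniform norm \cite{ir}. For the $\alpha$-coefficient of a bounded series we show that it holds in $L^1$, so that the spectral density belongs to the Besov space $B^a_{1,\infty}$. Thresholding is known to beat linear smoothing on such spaces \cite{dj}. In our problem the noise is also heavy-tailed, because the series can contain rare, long, sinusoidal bursts. These bursts produce the two slower regimes.

\textit{Notation}. Integrals without limits are over the circle with normalized Lebesgue measure. The corresponding norms and inner product are $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$. For a sequence $\theta$, $|\theta|_p$ is its $\ell^p$ norm, $|\theta|_{1,\nu}=\sum_j(1+|j|)^\nu|\theta_j|$, and $\theta(\omega)=\sum_j\theta_je^{ij\omega}$. The norm $|\cdot|_{1,\nu}$ is submultiplicative under convolution. The Fej\'er kernel is $F_N(\omega)=\sum_j(1-|j|/N)_+e^{ij\omega}\ge0$, and TV denotes total variation distance. Constants in $\lesssim$ and $\asymp$, and constants called $C$, depend only on the parameters in the assumptions. The sample size $n$ is taken large enough in terms of these parameters.

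\section{Setup}
Section~\ref{sec:bg} recalls the facts we need about linear prediction, and Section~\ref{sec:model} defines the estimation problem.

\subsection{Background about linear prediction}\label{sec:bg}
Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with mean zero, autocovariances $\gamma_j$ and spectral density $g(\omega)\sim\sum_j\gamma_je^{ij\omega}$. For an integrable function $h$ bounded away from zero, write $\log h\sim\sum_jc_je^{ij\omega}$ and set
\[
\sigma_h^2=e^{c_0},\qquad \Phi_h(z)=\exp\Big(-\sum_{j\ge1}c_jz^j\Big).
\]
Then $\Phi_h\in H^\infty$, $1/\Phi_h\in H^2$, $|\Phi_h|^2=\sigma_h^2/h$ on the circle, and $\inf h\le\sigma_h^2\le\int h$.

Let $f_0(\mathbf X)$ be the projection of $X_0$ on the closed linear span of $\mathbf X=(X_{-1},X_{-2},\dots)$. By the Kolmogorov--Szeg\H{o} theory (see \cite{ir}), the innovation $\epsilon_0=X_0-f_0(\mathbf X)$ has transfer function $\Phi_g(z)=1-\sum_{j\ge1}\phi_jz^j$ and variance $\sigma_g^2$. If $g$ is also bounded above, then, with convergence in mean square,
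\begin{equation}\label{eq:ar}
X_t=\sum_{j\ge1}\phi_jX_{t-j}+\epsilon_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \sum_j\psi_jz^j=1/\Phi_g(z).
\end{equation}

\subsection{Model}\label{sec:model}
We observe $X_1,\dots,X_n$. An \emph{estimator} is any measurable rule that turns these data into a function $\widehat f:\mathbb R^n\to\mathbb R$. This covers every neural network with at most $n$ inputs, however it is trained. As in \cite{shibata,ms}, the prediction error is measured on an independent copy $(X'_t)$ of the series:
\[
R(\widehat f,f_0)=\E\big(\widehat f(X'_{-1},\dots,X'_{-n})-f_0(\mathbf X')\big)^2 .
\]
For a class $\mathcal P$ of processes, the minimax risk is $\mathcal R_n(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}R(\widehat f,f_0)$. The strong mixing coefficient $\alpha(k)$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\sigma(X_t:t\le0)$ and $E'\in\sigma(X_t:t\ge k)$.

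\section{Main result}\label{sec:main}
We first treat general series and turn to independent innovations in Section~\ref{sec:iid}. Fix $K\ge4$ and $A\ge1$.

\begin{assumption}\label{a1}
$(X_t)$ is strictly stationary, $\E X_t=0$, $|X_t|\le K$, and it has a spectral density $g\ge1/2$.
\end{assumption}
\begin{assumption}\label{a2}
Either (P) $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, where $a\ge0$, or (E) $\alpha(k)\le Ae^{-ck}$ for all $k\ge1$, where $c>0$.
\end{assumption}

Any bounded centered series with spectral density bounded away from zero satisfies Assumption~\ref{a1} for some $K$ after rescaling. Let $\mathcal W(a)$ and $\mathcal W_{\exp}$ be the classes defined by Assumption~\ref{a1} with (P) and (E), respectively. Put $a_*=(1+\sqrt3)/2$.

\begin{theorem}\label{th1}
The minimax risk satisfies
\[
\mathcal R_n(\mathcal W(a))\asymp
\begin{cases}
n^{-a/2},&0<a<1,\\
n^{-(2a-1)/(a+1)},&1<a\le a_*,\\
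n^{-2a/(2a+1)},&a\ge a_*.
\end{cases}
\]
At $a=1$ we have $n^{-1/2}\lesssim\mathcal R_n(\mathcal W(1))\lesssim n^{-1/2}\log n$.
\end{theorem}

Each regime has its own least favorable series. For $a\ge a_*$ it is a moving average with many small coefficients. For $1<a\le a_*$ it is white noise plus bursts of length $n^{1/(a+1)}$ at one frequency, so rare that the sample may contain none. For $a<1$ the bursts have length $\sqrt n$ and the sample contains many of them. They use about $n^{(1-a)/2}$ different frequencies, and a fixed fraction of these is never seen.

The upper bounds are attained by explicit predictors. They are linear in the lags, so they can be written as ReLU networks with one hidden layer. For $a>1$ they are obtained by thresholding in the frequency domain. The next result shows that selecting a lag is no substitute for this step.

\begin{theorem}\label{th2}
Let $a>1$.
\begin{enumerate}
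\item[(i)] If $\widehat f$ depends only on the $d\ge1$ most recent lags, then $\sup_{\mathcal W(a)}R(\widehat f,f_0)\gtrsim d^{1-2a}$.
\item[(ii)] Let $H=\lfloor\sqrt n\rfloor$. For $0\le d\le H$, let $\widehat\phi^{(d)}$ minimize $\sum_{t=H+1}^n(X_t-\sum_{j\le d}b_jX_{t-j})^2$ over $b\in\mathbb R^d$. Let $\mathcal E_d$ be the prediction error of the resulting predictor, conditionally on $X_1,\dots,X_n$. Then
\[
\sup_{\mathcal W(a)}\E\min_{0\le d\le H}\mathcal E_d\gtrsim n^{-(2a-1)/(2a)} .
\]
\end{enumerate}
\end{theorem}

For every $a>1$, the exponent $(2a-1)/(2a)$ is smaller than both $(2a-1)/(a+1)$ and $2a/(2a+1)$. By (i), a bound of the form ``truncation error plus $d/n$'', as in \cite[Remark 2]{ms}, cannot give a better exponent than $(2a-1)/(2a)$ on $\mathcal W(a)$. Part (ii) covers AIC and every other order selection rule, over a range of orders that contains those used in \cite{shibata,jirak}. Those papers show that AIC competes with the best order. On $\mathcal W(a)$, the best order is itself suboptimal.

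\subsection{Time series models with independent innovations}\label{sec:iid}
We now impose the remaining conditions of \cite[Theorem 2]{ms}. Fix $\nu>0$ (denoted by $\alpha$ there) and $M\ge1$.

\begin{assumption}\label{a3}
$|\phi|_{1,\nu}\le M$, and $\epsilon_t=X_t-\sum_{j\ge1}\phi_jX_{t-j}$ is independent of $(X_s)_{s<t}$.
\end{assumption}

Here $f_0$ is the conditional mean. Since $g=\sigma_g^2/|\Phi_g|^2\ge\sigma_g^2/(1+M)^2$, the lower bound on $g$ only fixes the scale of the noise. We read the mixing assumption of \cite{ms} as one on the scalar series, because a lag window of growing length cannot satisfy it with fixed constants. Let $\mathcal I(a,\nu)$ and $\mathcal I_{\exp}(\nu)$ consist of the members of $\mathcal W(a)$ and $\mathcal W_{\exp}$ that satisfy Assumption~\ref{a3}. The choice $a=0$ imposes no mixing.

\begin{theorem}\label{th3}
(i) For every $\nu>0$, $\mathcal R_n(\mathcal I_{\exp}(\nu))\asymp\mathcal R_n(\mathcal W_{\exp})\asymp\log n/n$.

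(ii) For $a\ge0$ and $\nu>0$, put $s=\max(a,\nu+1/2)$ and $u=\max(a,\nu)$. Then
\[
\mathcal R_n(\mathcal I(a,\nu))\asymp n^{-2s/(2s+1)}+n^{-2u}.
\]
\end{theorem}

By (i), the rate $n^{-\nu/(\nu+1)}\log^5n$ of \cite{ms} can be improved to $\log n/n$ under the same assumptions, and no further. The exponent $\nu$ disappears because exponential mixing already forces the autocovariances to decay exponentially, as in the Gaussian setting of \cite{gz}.

\begin{remark}
The exponent $\nu$ matters once mixing is dropped. The rate is then $n^{-(2\nu+1)/(2\nu+2)}$ for $\nu\ge(\sqrt5-1)/4$ and $n^{-2\nu}$ for smaller $\nu$. Both are polynomially faster than the rate of \cite{ms}.
\end{remark}

\begin{remark}
Let $a>1$ and $0<\nu\le a-1$. The processes in our lower bound for Theorem~\ref{th1} satisfy $|\phi|_{1,\nu}\le1$, so that theorem is unchanged if the decay condition is added to $\mathcal W(a)$. Comparing with Theorem~\ref{th3}, we see that replacing independent innovations by uncorrelated ones slows the minimax rate if and only if $a<a_*$.
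\end{remark}

\section{Conclusion}
For bounded series with spectral density bounded away from zero, the strong mixing rate alone determines how fast the best linear predictor can be learned. Independent innovations give a better rate only when mixing is slow, but least squares with a selected lag is suboptimal without them at every exponent $a>1$. Three questions remain open. A logarithmic gap is left at $a=1$. Our estimators use the parameters of the class, and we have not studied adaptation. We also have not shown that empirical risk minimization over a network class attains these rates.

\appendix
\section*{Appendix}
Section~\ref{sec:lemmas} collects the lemmas. Lemmas~\ref{l:pred}--\ref{l:bartlett} serve the upper bounds, Lemmas~\ref{l:burst}--\ref{l:cube} construct the examples, and Lemma~\ref{l:iid} concerns independent innovations. The theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}.

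\section{Proofs in Section 3}
\subsection{Auxiliary lemmas and their proofs}\label{sec:lemmas}
We use two known inequalities throughout. Let $U,V$ be Hilbert space valued, with norms at most $c_U,c_V$, and measurable with respect to $(X_t)_{t\le t_0}$ and $(X_t)_{t\ge t_0+k}$ respectively. Then, with an absolute constant \cite{dp},
\begin{equation}\label{eq:cov}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le Cc_Uc_V\,\alpha(k).
\end{equation}
For martingale differences $\Delta_1,\dots,\Delta_N$ and $p\ge2$, Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\E|\Delta_1+\dots+\Delta_N|^p\le C_pN^{p/2}\max_k\E|\Delta_k|^p.
\end{equation}

The first lemma turns an estimate of $g$ into a predictor with fewer than $n$ lags.

\begin{lemma}\label{l:pred}
Let Assumption~\ref{a1} hold. Let $h\ge1/2$ be even with $\int h\lesssim1$, and write $\Phi_h*F_n=1-\sum_{j=1}^{n-1}b_je^{ij\omega}$. For any $\bar g\ge1/2$ with Fourier coefficients $\bar\gamma_j$,
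\[
\E\Big(\sum_{j<n}b_jX_{-j}-f_0(\mathbf X)\Big)^2\lesssim\|\sqrt h-\sqrt{\bar g}\|_2^2+\|\sqrt g-\sqrt{\bar g}\|_2^2+\sum_j\min(1,|j|/n)|\bar\gamma_j|^2 .
\]
\end{lemma}
\begin{proof}
The $b_j$ are real because $h$ is even. Put $x=g/h$. Orthogonality of the innovation to the past, and $\sigma_g^2=\sigma_h^2\exp\int\log x\ge\sigma_h^2(1+\int\log x)$, give
\[
\int|\Phi_h-\Phi_g|^2g=\sigma_h^2\int x-\sigma_g^2\le\sigma_h^2\int(x-1-\log x)\le\sigma_h^2\int\frac{(g-h)^2}{gh}\lesssim\|\sqrt h-\sqrt g\|_2^2 .
\]
This does not use evenness, so it also holds for each translate $h(\cdot-t)$, whose filter is the translate of $\Phi_h$. By Jensen's inequality the error in the lemma is
\[
\int|\Phi_h*F_n-\Phi_g|^2g\lesssim\int F_n(t)\,\|\sqrt h(\cdot-t)-\sqrt g\|_2^2\,dt .
\]
The norm on the right is at most $\|\sqrt h-\sqrt{\bar g}\|_2+\|\bar g(\cdot-t)-\bar g\|_2+\|\sqrt{\bar g}-\sqrt g\|_2$. Finally, $\int F_n(t)|e^{ijt}-1|^2dt=2\min(1,|j|/n)$.
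\end{proof}

We will mostly use the following consequence. Suppose that $g\le C$ and $\sum_{j\ge k}\gamma_j^2\lesssim k^{-2v}$ for all $k\ge1$, uniformly over a class, where $v>0$. Given a real, even estimate $\widetilde g$, clip it to $[1/2,C]$ and apply Lemma~\ref{l:pred} with $\bar g=g$. The last term there equals $2n^{-1}\sum_{k=1}^n\sum_{j\ge k}\gamma_j^2$. We obtain an estimator with
\begin{equation}\label{eq:red}
R(\widehat f,f_0)\lesssim\E\|\widetilde g-g\|_2^2+n^{-2v}+\log n/n .
\end{equation}

Let $S_\lambda(z)=z(1-\lambda/|z|)_+$ denote soft thresholding on $\mathbb C$, with $S_\lambda(0)=0$.

\begin{lemma}\label{l:soft}
For $\mu,x,y\in\mathbb C$, $\lambda>0$ and $p\ge2$,
\[
|S_\lambda(\mu+x+y)-\mu|^2\le12\lambda|\mu|+3\lambda^{2-p}|x|^p+3|y|^2 .
\]
\end{lemma}
\begin{proof}
Write $x=x_0+x_1$ with $|x_0|\le\lambda$ and $|x_1|=(|x|-\lambda)_+$. Then $|S_\lambda(\mu+x_0)-\mu|\le2\min(\lambda,|\mu|)$. The map $S_\lambda$ is $1$-Lipschitz, so adding $x_1+y$ costs at most $|x_1|+|y|$. Square the sum and use $|x_1|^2\le\lambda^{2-p}|x|^p$.
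\end{proof}

From now on $D$, $G$ and $L$ range over $1,2,4,\dots$. For a block length $D$, define
\[
Y_k(\omega)=D^{-1/2}\sum_{kD<t\le(k+1)D}X_te^{it\omega},\qquad Z_k=\big(Y_{k+2}+\tfrac12Y_{k+3}\big)\overline{Y_k},\qquad g_D=\E Z_0 .
\]
The sequences of random functions $(|Y_k|)$ and $(Z_k)$ are stationary. Parseval's identity and boundedness give
\begin{equation}\label{eq:det}
\|Y_k\|_2\le K,\qquad\|Y_k\|_\infty\le K\sqrt D,\qquad\||Y_k|^2\|_2+\|Z_k\|_2\lesssim\sqrt D .
\end{equation}
Since $\E Y_k\overline{Y_0}=\sum_j(1-|j/D-k|)_+\gamma_je^{ij\omega}$, we have $g_D=\sum_j\Lambda(j/D)\gamma_je^{ij\omega}$. Here $\Lambda$ is the piecewise linear function with support $[1,4]$ and peak $\Lambda(2)=1$. Note that $\sum_D\Lambda(j/D)=1$ for $j\ge2$.

\begin{lemma}\label{l:basic}
For a process in $\mathcal W(a)$ with $a>0$ the following hold.
\begin{enumerate}
\item[(i)] $|\gamma_j|\lesssim\alpha(j)$ for $j\ge1$, and $\Var(\sum_{t=1}^NX_tX_{t+j})\lesssim N\sum_{k=1}^Nk^{-a}$ uniformly in $j\ge0$.
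\item[(ii)] $\|g_D\|_1\lesssim\alpha(D)$, and $g=\gamma_0+2\,\mathrm{Re}\,(\gamma_1e^{i\omega}+\sum_Dg_D)$ in $L^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first bound is \eqref{eq:cov}. For $k>j$, $|\Cov(X_0X_j,X_kX_{k+j})|\lesssim\alpha(k-j)$. For $1\le k\le j$, both $|\E[X_0\cdot X_kX_jX_{k+j}]|$ and $\gamma_j^2$ are $\lesssim\alpha(k)$, because $\E X_0=0$. Sum over $k$.

(ii) Choose a deterministic function $v$ with $|v|=1$ and $\langle g_D,v\rangle=\|g_D\|_1$. Then $\|g_D\|_1=\E\langle Y_2+\frac12Y_3,vY_0\rangle$. The two arguments are centered, bounded in $L^2$, and more than $D$ apart in time, so \eqref{eq:cov} applies. The series therefore converges in $L^1$, and it has the Fourier coefficients of $g$.
\end{proof}

The next lemma is a truncated eighth moment bound that needs only $a>1$. Its proof uses the idea of \cite{hj} that a large sum has either one large term or two separated large terms.

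\begin{lemma}\label{l:mom}
Let $a>1$ and $b=\min(a,3/2)$. For $Q\ge1$ put $\Psi(x)=\min(x^8,Qx^4)$. Uniformly over $\mathcal W(a)$, $D$ and $Q$,
\[
m_D:=\E\int\Psi(|Y_0|)\lesssim1+QD^{1-b}.
\]
\end{lemma}
\begin{proof}
Let $k\ge64$ be a power of two, chosen below. The transform of a block of length $kD$ is $k^{-1/2}\sum_{i=0}^{k-1}Y_i$. At each frequency, separating the largest term and its neighbors from the rest gives
\[
\Big|k^{-1/2}\sum_iY_i\Big|\le3k^{-1/2}\max_i|Y_i|+k^{1/2}\max_{|i-j|\ge2}\min(|Y_i|,|Y_j|).
\]
We have $\Psi(x+y)\le\Psi(2x)+\Psi(2y)$. Also $\Psi(tx)\le t^4\Psi(x)$ for $t\le1$ and $\Psi(tx)\le t^8\Psi(x)$ for $t\ge1$. Hence
\begin{equation}\label{eq:rec}
m_{kD}\le6^4k^{-1}m_D+2^8k^6\max_{|i-j|\ge2}\E\int\Psi(\min(|Y_i|,|Y_j|)).
\end{equation}
Let $\chi(x)=\min(x^6,Qx^2)$, so that $\Psi(\min(x,y))\le x^2\chi(y)$. By \eqref{eq:det}, $\||Y_i|^2\|_2\lesssim\sqrt D$ and $\|\chi(|Y_j|)\|_2\lesssim Q\sqrt D$. At every frequency, $\E|Y_i|^2\le\sum_l|\gamma_l|\lesssim1$. Thus \eqref{eq:cov} gives, for $|i-j|\ge2$ and any $T>0$,
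\[
\E\int|Y_i|^2\chi(|Y_j|)\le C\,\E\int\chi(|Y_0|)+CQD^{1-a}\le C(T^6+T^{-2}m_D)+CQD^{1-b}.
\]
Choose $k$ with $1297/k\le k^{1-b}/2$, which is possible as $b<2$. Then choose $T$ with $2^8k^6CT^{-2}\le1/k$. Now \eqref{eq:rec} gives
\[
m_{kD}\le\tfrac12k^{1-b}m_D+C'u_D,\qquad u_D=1+QD^{1-b}.
\]
Since $u_D\le k^{b-1}u_{kD}$, it follows that $m_{kD}/u_{kD}\le\frac12m_D/u_D+C'k^{b-1}$. For $D<k$ we have $m_D\le(K^2k)^4$. Induction completes the proof.
\end{proof}

For $D\le n/8$ let $N=\lfloor n/D\rfloor-3\ge n/(2D)$ and $\widehat g_D=N^{-1}\sum_{k=0}^{N-1}Z_k$. This is a function of $X_1,\dots,X_n$.

\begin{lemma}\label{l:noise}
In the setting of Lemma~\ref{l:mom}, $\widehat g_D-g_D=U+V$ with $\E\int|U|^4\lesssim(D/n)^2$ and $\E\|V\|_2^2\lesssim D^{2-b}/n$.
\end{lemma}
\begin{proof}
Take $Q=D^{b-1}$. Since $|Z_0|\le\frac32\max(|Y_0|,|Y_2|,|Y_3|)^2$, Lemma~\ref{l:mom} gives $\E\int\min(|Z_0|^4,Q|Z_0|^2)\lesssim1$. At each frequency put $Z'_k=Z_k\mathbf 1\{|Z_k|^2\le Q\}$ and $Z''_k=Z_k-Z'_k$. Then
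\[
\E\int|Z'_k|^4\lesssim1,\qquad\E\|Z''_k\|_2^2\lesssim D^{1-b}.
\]
Let $\mathcal F_k=\sigma(X_t:t\le kD)$ and $R_k=\E[Z'_k\mid\mathcal F_{k-1}]-\E Z'_k$. Define
\[
U=\frac1N\sum_k\big(Z'_k-\E[Z'_k\mid\mathcal F_{k-1}]\big),\qquad V=\frac1N\sum_kR_k+\frac1N\sum_k(Z''_k-\E Z''_k).
\]
The function $Z_k$ depends only on times in $(kD,(k+4)D]$. So the terms of $U$ in each residue class modulo $5$ are martingale differences, and \eqref{eq:burk} at each frequency yields $\E\int|U|^4\lesssim N^{-2}$.

For $l\ge k$, conditioning followed by \eqref{eq:cov} and \eqref{eq:det} gives
\[
|\E\langle R_k,R_l\rangle|=|\E\langle R_k,Z'_l-\E Z'_l\rangle|\lesssim D\,\alpha((l-k+1)D).
\]
Likewise, $|\E\langle Z''_k-\E Z''_k,Z''_l-\E Z''_l\rangle|\lesssim D\,\alpha((l-k-4)D)$ for $l-k\ge5$. For $0\le l-k\le4$ this quantity is $\lesssim D^{1-b}$ by Cauchy--Schwarz. As $D\sum_{i\ge1}\alpha(iD)\lesssim D^{1-b}$, we obtain $\E\|V\|_2^2\lesssim D^{1-b}/N$.
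\end{proof}

For $a\le1$ the spectral density can be unbounded, and we estimate $\sqrt g$ instead. We factorize a Laplace transform along a dyadic tree, a device used for scalar sums in \cite{mpr}. Here the errors are integrated over frequency before they are bounded.

\begin{lemma}\label{l:bartlett}
Let $0<a\le1$ and $\eta_D=D^{-1}\sum_{k=1}^Dk^{-a}$. Put $\bar g=g*F_D$ and $\widetilde g=D^{-1}\sum_{k=0}^{D-1}|Y_{2k}|^2$. Uniformly over $\mathcal W(a)$,
\[
\|\sqrt g-\sqrt{\bar g}\|_2^2\lesssim\eta_D,\qquad\E\|\sqrt{\widetilde g}-\sqrt{\bar g}\|_2^2\lesssim\eta_D .
\]
\end{lemma}
\begin{proof}
If $4G\le D$, then $g_G-g_G*F_D=-ig_G'/D$. By Bernstein's inequality for trigonometric polynomials its $L^1$ norm is at most $4G\|g_G\|_1/D$. For other $G$ this norm is at most $2\|g_G\|_1$. Lemma~\ref{l:basic}(ii) now gives
\[
\|\sqrt g-\sqrt{\bar g}\|_2^2\le\|g-\bar g\|_1\lesssim D^{-1}+\sum_G\min(1,G/D)G^{-a}\lesssim\eta_D .
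\]

For the second bound, note that $\E|Y_k|^2=\bar g\ge1/2$. Put $y_k=|Y_{2k}|^2/(D\bar g)$, so that $\E y_k=1/D$ and $\int\bar gy_k\le K^2/D$. Let $\mathcal L_L(\omega)=\E\exp(-y_1-\dots-y_L)$. For $x\ge0$ we have $(\sqrt x-1)^2\lesssim e^{-x}-e^{-1}+e^{-1}(x-1)$, because both sides are positive for $x\neq1$, quadratic near $1$ and linear at infinity. Taking $x=\widetilde g/\bar g$, which has mean one, we get
\begin{equation}\label{eq:lap}
\E\|\sqrt{\widetilde g}-\sqrt{\bar g}\|_2^2\lesssim\int\bar g\,(\mathcal L_D-e^{-1})\le\int\bar g\,|\mathcal L_D-\mathcal L_1^D|+\int\bar g\,(\mathcal L_1^D-e^{-1}).
\end{equation}

To bound the first term, define for $G\le L<D$
\[
U=1-\exp\Big(-\sum_{-L<k\le0}y_k\Big),\qquad V_G=\exp\Big(-\sum_{2G\le k\le L}y_k\Big)-\exp\Big(-\sum_{G\le k\le L}y_k\Big).
\]
The $V_G$ telescope, so $\mathcal L_{2L}-\mathcal L_L^2=\sum_{G\le L}\Cov(U,V_G)$ at each frequency. We have $0\le U\le\min(1,\sum_{-L<k\le0}y_k)$ and $0\le V_G\le\min(1,\sum_{G\le k<2G}y_k)$. Hence $\int\bar gU^2\le K^2L/D$ and $\int\bar gV_G^2\le K^2G/D$. These two functions are at least $GD$ apart in time. Apply \eqref{eq:cov} to $\sqrt{\bar g}\,U$ and $v\sqrt{\bar g}\,V_G$, where $v(\omega)$ is the sign of $\Cov(U(\omega),V_G(\omega))$. This gives
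\[
\int\bar g\,|\Cov(U,V_G)|\lesssim D^{-1}\sqrt{LG}\,(GD)^{-a}.
\]
All $\mathcal L_L$ lie in $[0,1]$, so $|\mathcal L_D-\mathcal L_1^D|\le\sum_{L<D}\frac D{2L}|\mathcal L_{2L}-\mathcal L_L^2|$. The first term in \eqref{eq:lap} is therefore $\lesssim\sum_G\sum_{L\ge G}\sqrt{G/L}\,(GD)^{-a}\lesssim D^{-a}\le\eta_D$.

Next, $1-1/D\le\mathcal L_1\le\min(1,\,1-1/D+\frac12\E y_0^2)$. Thus $\mathcal L_1^D\le e^{-1}+\frac D2\E y_0^2$, and the second term in \eqref{eq:lap} is at most $D^{-1}\E\int|Y_0|^4$. By Parseval's identity and Lemma~\ref{l:basic}(i),
\[
\E\int|Y_0|^4=\sum_{|j|<D}\E\Big(\frac1D\sum_{t=1}^{D-|j|}X_tX_{t+|j|}\Big)^2\lesssim\sum_{|j|<D}(\gamma_j^2+\eta_D)\lesssim D\eta_D .\qedhere
\]
\end{proof}

We now define the \emph{burst process} with even length $\ell$ and frequencies $\omega_1,\dots,\omega_q$. Put $p=\ell^{-a}/8$. Each time $t\in\mathbb Z$ carries a mark with probability $p/\ell$, a uniform label $J_t\in\{1,\dots,q\}$, a uniform phase $\vartheta_t\in[0,2\pi)$ and a uniform sign $\xi_t$. All of these are independent. If $(t-\ell,t]$ contains a marked time and $t'$ is the latest one, let $B_t=\cos(\omega_{J_{t'}}(t-t')+\vartheta_{t'})$. Otherwise let $B_t=0$. The process is
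\[
X_t=2\xi_t+B_t .
\]
The probability that $B_0$ and $B_j$ come from the same mark is $\rho_j=((1-p/\ell)^{|j|}-(1-p/\ell)^\ell)_+$. Therefore
\begin{equation}\label{eq:rho}
\E B_0B_j=\frac{\rho_j}{2q}\sum_{l=1}^q\cos(j\omega_l),\qquad0\le\rho_j\le p\,\mathbf 1\{|j|<\ell\},\qquad\rho_j\ge p/3\ \text{ for }|j|\le\ell/2 .
\end{equation}
The case $q=1$, $\omega_1=0$ shows that $\rho/2$ is an autocovariance sequence, so $\rho(\omega)\ge0$.

\begin{lemma}\label{l:burst}
The burst process belongs to $\mathcal W(a)$ and has $g\ge4$. Moreover:
\begin{enumerate}
\item[(i)] Each estimator $\widehat f$ determines a sequence $\widehat\phi$ with $R(\widehat f,f_0)\ge4\,\E|\widehat\phi-\phi|_2^2$. It is a function of $(B_1,\dots,B_n,B'_{-n},\dots,B'_{-1})$ that does not depend on the frequencies. If $\widehat f$ uses only $d$ lags, then $\widehat\phi_j=0$ for $j>d$.
\item[(ii)] If $a>1$ and $q=1$, then $|\phi|_{1,a-1}\le1/31$ and $|\phi|_2\le p\sqrt\ell/7$. If also $\omega_1=0$, then $\phi_j\ge p/30$ for $1\le j\le\ell/2$.
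\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\E X_t=0$, $|X_t|\le3$, $g\ge4$, and $\alpha(k)=0$ for $k\ge\ell$. Erasing all marks at times $\le0$ makes $(X_t)_{t\ge1}$ independent of the past, and changes it with probability at most $p$. So $\alpha(k)\le p\le k^{-a}$ for $k<\ell$.

(i) Let $\widehat\phi_j=\frac12\E[\widehat f(X'_{-1},\dots,X'_{-n})\,\xi'_{-j}\mid B,B']$. We have $\E[f_0(\mathbf X')\xi'_{-j}\mid B,B']=2\phi_j$, and the $\xi'_{-j}$ are orthonormal given $B,B'$. Apply Bessel's inequality.

(ii) Put $\beta_j=\E B_0B_j$. Then $|\beta_j|\le p/2$ and $|\beta|_{1,a-1}\le p\ell^a=1/8$. The Yule--Walker equations read
\[
4\phi_j=\beta_j-\sum_{k\ge1}\beta_{j-k}\phi_k,\qquad j\ge1 .
\]
They are solved by a Neumann series with ratio at most $1/32$ in both $|\cdot|_{1,a-1}$ and $|\cdot|_2$, which gives the two norm bounds. If $\omega_1=0$ and $j\le\ell/2$, then $4\phi_j\ge p/6-p/62$.
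\end{proof}

The second family consists of moving averages. Let $\epsilon_t$ be i.i.d.\ with density $w(x)=\frac13\cos^2(\pi x/6)$ on $[-3,3]$. This density is $C^1$ on $\mathbb R$. Its variance is $\sigma^2=3-18/\pi^2\in(9/8,6/5)$, its Fisher information is $\pi^2/9$, and $-(\log w)''\ge\pi^2/18$. For $\theta=(\theta_1,\dots,\theta_d)$ with $|\theta|_1\le1/3$, let
\begin{equation}\label{eq:ma}
X_t=\epsilon_t+\sum_{j=1}^d\theta_j\epsilon_{t-j}.
\end{equation}
Then $|X_t|\le4$ and $g\ge4\sigma^2/9\ge1/2$. The innovations are the $\epsilon_t$, and $\Phi_g=1/(1+\theta)$. If $|\theta|_{1,\nu}\le1/3$, a Neumann series shows that Assumption~\ref{a3} holds. Part (ii) of the next lemma is an analogue of a classical bound for Gaussian series \cite{ir}.

\begin{lemma}\label{l:ma}
(i) For two such vectors $\theta,\theta'$, the laws of $((\epsilon_t)_{t\le0},X_1,\dots,X_N)$ are within $\sqrt N|\theta-\theta'|_2$ in TV.

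(ii) The process \eqref{eq:ma} has $\alpha(k)\le\|\theta\|_\infty\mathbf 1\{k\le d\}$, where $\|\theta\|_\infty=\sup_\omega|\theta(\omega)|$.
\end{lemma}
\begin{proof}
Let $e=(\epsilon_1,\dots,\epsilon_N)$. For $0\le x\le1$, let $T_x$ be unit lower triangular with $\|T_x^{-1}\|_{\rm op}\le3/2$, and let $m_x\in\mathbb R^N$. Suppose both are affine in $x$, with slopes $\dot T$ and $\dot m$. The density of $T_xe+m_x$ at $y$ is $\prod_tw((T_x^{-1}(y-m_x))_t)$. It is $C^1$ in $x$, and its derivative vanishes wherever the density does. The score is
\[
-\sum_t\frac{w'}{w}(\epsilon_t)\,\zeta_t,\qquad\zeta=T_x^{-1}(\dot Te+\dot m).
\]
Since $\dot T$ is strictly lower triangular, $\zeta_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. The terms of the score are thus orthogonal, and its second moment is $(\pi^2/9)\E|\zeta|_2^2$. Integrating the derivative of the density over $x$ and using Cauchy--Schwarz, we get
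\begin{equation}\label{eq:tv}
\mathrm{TV}(T_0e+m_0,\,T_1e+m_1)\le\tfrac\pi4\big(\E|\dot Te+\dot m|_2^2\big)^{1/2}.
\end{equation}

Write $(X_1,\dots,X_N)=T_\theta e+\Gamma_\theta e^-$ with $e^-=(\epsilon_{1-d},\dots,\epsilon_0)$. Both $T_\theta-I$ and $\Gamma_\theta$ are submatrices of convolution by $\theta$, so their operator norms are at most $\|\theta\|_\infty\le1/3$. For (i), condition on $(\epsilon_t)_{t\le0}$, apply \eqref{eq:tv} along the segment from $\theta$ to $\theta'$, and average. The result is at most $\frac\pi4\sigma\sqrt N|\theta-\theta'|_2$, and $\frac\pi4\sigma<1$.

For (ii), let $E'\in\sigma(X_1,\dots,X_N)$ and $v(e^-)=\PP(E'\mid(\epsilon_t)_{t\le0})$. By \eqref{eq:tv} with $\dot T=0$, the function $v$ is Lipschitz with constant $\frac\pi4\|\theta\|_\infty$. The Brascamp--Lieb inequality \cite{bl} gives $\Var\,v\le\kappa^{-1}\E|\nabla v|_2^2$ when the negative log-density has Hessian at least $\kappa I$. With $\kappa=\pi^2/18$ we get $\Var\,v\le\frac98\|\theta\|_\infty^2$. For an event $E$ in the past, $|\Cov(\mathbf 1_E,\mathbf 1_{E'})|\le\frac12(\Var\,v)^{1/2}\le\|\theta\|_\infty$. Let $N\to\infty$. Finally, the process is $d$-dependent.
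\end{proof}

\begin{lemma}\label{l:cube}
Let $q=q_n\to\infty$ with $q^2/n\to0$, and let $\delta=\delta_0\sqrt{q/n}$ for a fixed $\delta_0\in(0,1/16]$. Every estimator has $R(\widehat f,f_0)\gtrsim\delta^2$ for some process \eqref{eq:ma} of order less than $2q$ with $\|\theta\|_\infty\le\delta$.
\end{lemma}
\begin{proof}
Let $d=2q$ and $\omega_l=2\pi l/q$. For $1\le l<q/2$ and signs $\tau_l$, put
\[
e_l(\omega)=q^{-1}e^{iq\omega}\big(F_q(\omega-\omega_l)+F_q(\omega+\omega_l)\big),\qquad\theta^\tau=\delta\sum_l\tau_le_l .
\]
These polynomials have real coefficients supported on $\{1,\dots,d-1\}$. Since $\sum_{l=0}^{q-1}F_q(\omega-\omega_l)=q$, we have $|\theta^\tau|_2\le\|\theta^\tau\|_\infty\le\delta$ and $|\theta^\tau|_1\le\sqrt d\,\delta\to0$. Also $\|e_l\|_2\le2/\sqrt q$ and $\theta^\tau(\omega_l)=\delta\tau_l$.

Let $W=(X'_{-1},\dots,X'_{-d})$, and let $\mathcal D$ consist of $(\epsilon_t)_{t\le0}$, $X_1,\dots,X_n$, $(\epsilon'_t)_{t<-n}$ and $X'_{-n},\dots,X'_{-d-1}$. The prediction $\widehat f$ is a function of $(\mathcal D,W)$.

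We first bound the error of estimating $\theta^\tau$ from $\mathcal D$. By Lemma~\ref{l:ma}(i), changing one sign moves the law of $\mathcal D$ by at most $8\delta\sqrt{n/q}\le1/2$ in TV. For $\widehat\theta=\widehat\theta(\mathcal D)\in\mathbb R^d$, the discrete Parseval identity on $d$ points gives $|\widehat\theta-\theta^\tau|_2^2\ge d^{-1}\sum_l|\widehat\theta(\omega_l)-\delta\tau_l|^2$. Since $|z-\delta|^2+|z+\delta|^2\ge2\delta^2$, each summand has expectation at least $\delta^2/2$ on average over $\tau$. There are at least $q/4$ summands, so
\begin{equation}\label{eq:ass}
\max_\tau\E|\widehat\theta-\theta^\tau|_2^2\ge\delta^2/16 .
\end{equation}

We now pass to prediction. Write $\theta=\theta^\tau$. We have $f_0(\mathbf X')=\sum_j\theta_j\epsilon'_{-j}$, so $\E(f_0(\mathbf X')-\theta\cdot W)^2=\sigma^2|\theta*\theta|_2^2\le\sigma^2\delta^4$. By Lemma~\ref{l:ma}(i) with $\theta'=0$, the law of $(\mathcal D,W)$ is within $\sqrt d\,\delta=o(1)$ of that of $(\mathcal D,W^*)$. Here $W^*$ is independent of $\mathcal D$ and has i.i.d.\ coordinates with density $w$. Let $[x]$ denote $x$ clipped to $[-T\delta,T\delta]$, for a constant $T$, and let $f^*=[\widehat f(\mathcal D,W^*)]$. Then
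\[
2R(\widehat f,f_0)\ge\E([\widehat f\,]-[\theta\cdot W])^2-o(\delta^2)\ge\E(f^*-[\theta\cdot W^*])^2-o(\delta^2).
\]
Since $\E(\theta\cdot W^*)^4\lesssim\delta^4$, we have $\E(\theta\cdot W^*-[\theta\cdot W^*])^2\le C\delta^2/T^2$. Put $\widehat\theta=\sigma^{-2}\E[f^*W^*\mid\mathcal D]$, a function of $\mathcal D$ that does not depend on $\tau$. Bessel's inequality gives
\[
\E(f^*-[\theta\cdot W^*])^2\ge\tfrac12\E(f^*-\theta\cdot W^*)^2-C\delta^2/T^2\ge\tfrac12\E|\widehat\theta-\theta|_2^2-C\delta^2/T^2 .
\]
Take $T$ large and apply \eqref{eq:ass}.
\end{proof}

Let $\widehat\gamma_j=(n-j)^{-1}\sum_{t=1}^{n-j}X_tX_{t+j}$ and $\widehat\gamma_{-j}=\widehat\gamma_j$. Part (ii) of the last lemma is a case of norm-controlled inversion in weighted algebras \cite{enz}, for which we include a direct proof.

\begin{lemma}\label{l:iid}
Under Assumptions~\ref{a1} and \ref{a3}: (i) $g\le K^2$; (ii) $|\gamma|_{1,\nu}\lesssim1$; (iii) $\sum_{j\ge k}\gamma_j^2\lesssim\alpha(k)^2$ for $k\ge1$; (iv) $\E|\widehat\gamma_j-\gamma_j|^p\le C_pn^{-p/2}$ for $0\le j\le n/2$ and $p\ge2$.
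\end{lemma}
\begin{proof}
The innovations are i.i.d., with variance $\sigma_g^2\in[1/2,K^2]$, and $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ by the Wold decomposition. The partial sum $\sum_{j\le J}\psi_j\epsilon_{-j}$ is a conditional expectation of $X_0$, so it lies in $[-K,K]$. By independence its support has diameter at least $2\sigma_g\sum_{j\le J}|\psi_j|$. Hence $|\epsilon_t|\le K$ and $|\psi|_1\le K/\sigma_g\le2K$, which proves (i).

(ii) Let $v_j=(1+\varepsilon j)^\nu$ with $0<\varepsilon\le1$, and let $y_j=v_j\psi_j$. From $\psi_0=1$ and $\psi_j=\sum_{i=1}^j\phi_i\psi_{j-i}$,
\[
y_j-\sum_{i=1}^j\phi_iy_{j-i}=\mathbf 1\{j=0\}+\sum_{i=1}^j\phi_i(v_j-v_{j-i})\psi_{j-i}.
\]
We have $0\le v_j-v_{j-i}\le(v_i-1)v_{j-i}$ and $v_i-1\le\varepsilon^{\min(\nu,1)}(1+i)^\nu$. Convolving with $\psi$ gives
\[
\sum_{j\le J}|y_j|\le2K\Big(1+M\varepsilon^{\min(\nu,1)}\sum_{j\le J}|y_j|\Big).
\]
A small fixed $\varepsilon$ yields $|\psi|_{1,\nu}\lesssim1$. Now use $\gamma_j=\sigma_g^2\sum_l\psi_l\psi_{l+j}$.

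(iii) Let $V=\E[X_k\mid(X_t)_{t\le0}]=\sum_{j\ge k}\psi_j\epsilon_{k-j}$. By \eqref{eq:cov}, $\E|V|=\E[\mathrm{sign}(V)X_k]\lesssim\alpha(k)$. Independence and boundedness give $\E V^4\lesssim(\E V^2)^2$, so $\E V^2\lesssim(\E|V|)^2$ by H\"older's inequality. Thus $\sum_{j\ge k}\psi_j^2\lesssim\alpha(k)^2$. By Minkowski's inequality, $\sum_{j\ge k}\gamma_j^2\le\sigma_g^4|\psi|_1^2\sum_{j\ge k}\psi_j^2$.

(iv) We have $\widehat\gamma_j-\gamma_j=\sum_{k,l}\psi_k\psi_l\,(n-j)^{-1}\sum_t(\epsilon_{t-k}\epsilon_{t+j-l}-\E\epsilon_{t-k}\epsilon_{t+j-l})$. Each inner sum consists of bounded martingale differences. Apply \eqref{eq:burk} and Minkowski's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{sec:p1}
\begin{proof}
The inequality $(2a-1)/(a+1)\le2a/(2a+1)$ is equivalent to $2a^2-2a-1\le0$, that is, to $a\le a_*$. So for $a>1$ the claimed rate is of order $n^{-2a/(2a+1)}+n^{-(2a-1)/(a+1)}$.

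\emph{Upper bound for $a>1$.} Put $D_0=n^{1/(2a+1)}$ and $D_1=n^{1/(a+1)}$. Let $\lambda_D=0$ for $D\le D_0$ and $\lambda_D=\sqrt{D/n}\,(D/D_0)^{a/2}$ for $D>D_0$. Define the real, even function
\[
\widetilde g=\widehat\gamma_0+2\,\mathrm{Re}\Big(\widehat\gamma_1e^{i\omega}+\sum_{D\le D_1}S_{\lambda_D}(\widehat g_D(\omega))\Big).
\]
For $D\le D_0$, Lemma~\ref{l:noise} gives $\E\|\widehat g_D-g_D\|_2^2\lesssim D/n$. For $D_0<D\le D_1$, combine Lemma~\ref{l:soft} for $p=4$ with Lemmas~\ref{l:basic}(ii) and \ref{l:noise}:
\[
\E\|S_{\lambda_D}(\widehat g_D)-g_D\|_2^2\lesssim\lambda_DD^{-a}+\frac{D^2}{n^2\lambda_D^2}+\frac{D^{2-b}}n\lesssim\frac{D_0}n\Big(\frac D{D_0}\Big)^{(1-a)/2}+\frac{D^{2-b}}n .
\]
The square roots of these bounds sum geometrically in $D$. By Lemma~\ref{l:basic}(i), $\widehat\gamma_0$ and $\widehat\gamma_1$ have variance $\lesssim1/n$, and $\|\sum_{D>D_1}g_D\|_2^2\le\sum_{j>D_1}\gamma_j^2\lesssim D_1^{1-2a}$. Therefore
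\[
\E\|\widetilde g-g\|_2^2\lesssim D_0/n+D_1^{2-b}/n+D_1^{1-2a}.
\]
The first term is $n^{-2a/(2a+1)}$ and the last is $n^{-(2a-1)/(a+1)}$. The middle term equals the last if $a\le3/2$, and is at most the first if $a>3/2$. Since $g\le\sum_j|\gamma_j|\lesssim1$, we conclude by \eqref{eq:red} with $v=1/2$.

\emph{Upper bound for $a\le1$.} Let $D$ be the largest power of two with $2D^2\le n$, and take $\widetilde g$ and $\bar g$ from Lemma~\ref{l:bartlett}. Apply Lemma~\ref{l:pred} to $h=\max(\widetilde g,1/2)$, which satisfies $\int h\le K^2+1/2$ and $|\sqrt h-\sqrt{\bar g}|\le|\sqrt{\widetilde g}-\sqrt{\bar g}|$. The last term in Lemma~\ref{l:pred} is at most $(D/n)\sum_{|j|<D}\gamma_j^2\lesssim\eta_D$. Hence $R(\widehat f,f_0)\lesssim\eta_D$, which is of order $n^{-a/2}$ for $a<1$ and $n^{-1/2}\log n$ for $a=1$.

\emph{Lower bound from bursts.} Let $\ell=2\lceil n^{1/(a+1)}\rceil$ if $a>1$ and $\ell=2\lceil\sqrt n\rceil$ if $a\le1$. Put $q=\lceil\ell^{1-a}\rceil$. In both cases
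\[
4q<\ell,\qquad p\ell/q\le1/8,\qquad p/(\ell q)\le1/(8n).
\]
For $\tau\in\{0,1\}^q$, take the burst process with frequencies $\omega_l=2\pi(2l-\tau_l)/\ell$. By \eqref{eq:rho} its spectral density is
\[
g^\tau(\omega)=4+\frac1{4q}\sum_{l=1}^q\big(\rho(\omega-\omega_l)+\rho(\omega+\omega_l)\big).
\]
The points $\pm\omega_l$ are distinct multiples of $2\pi/\ell$ on the circle, and $\sum_{k=0}^{\ell-1}\rho(\omega-2\pi k/\ell)=\ell\rho_0\le p\ell$. So $4\le g^\tau\le5$, and the filter $\Phi^\tau=\Phi_{g^\tau}$ satisfies $4/5\le|\Phi^\tau|^2\le5/4$.

The variance $\gamma_0$ does not depend on $\tau$, and $g^\tau=\gamma_0|\Phi^\tau|^{-2}/\int|\Phi^\tau|^{-2}$. It follows that $\|g^\tau-g^{\tau'}\|_2\lesssim\|\Phi^\tau-\Phi^{\tau'}\|_2=|\phi^\tau-\phi^{\tau'}|_2$. The sequences $\cos(2\pi kj/\ell)$, $1\le k<\ell/2$, are orthogonal on $-\ell/2<j\le\ell/2$, with squared norm $\ell/2$. Restricting Parseval's identity to these lags and using \eqref{eq:rho}, we get
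\[
|\phi^\tau-\phi^{\tau'}|_2^2\gtrsim\|g^\tau-g^{\tau'}\|_2^2\ge\Big(\frac p{6q}\Big)^2\ell\,|\tau-\tau'|_1 .
\]

At most $2(n+\ell)\le4n$ times can affect the data in Lemma~\ref{l:burst}(i). Changing $\tau_l$ alters these data only if one of those times is marked with label $l$. This has probability at most $4np/(\ell q)\le1/2$, so neighboring laws are within $1/2$ in TV. Assouad's lemma \cite[Theorem 2.12]{tsy} then gives $\max_\tau\E|\widehat\tau-\tau|_1\ge q/4$ for any $\widehat\tau$ based on these data. Choose $\widehat\tau$ to minimize $|\widehat\phi-\phi^{\widehat\tau}|_2$, so that $|\phi^{\widehat\tau}-\phi^\tau|_2\le2|\widehat\phi-\phi^\tau|_2$. We obtain
\[
\mathcal R_n(\mathcal W(a))\gtrsim p^2\ell/q .
\]
This is of order $n^{-(2a-1)/(a+1)}$ for $a>1$ and $n^{-a/2}$ for $a\le1$.

\emph{Lower bound from moving averages.} Let $s>1/2$, and apply Lemma~\ref{l:cube} with $q=\lfloor n^{1/(2s+1)}\rfloor$ and $\delta_0=2^{-s-4}$. Then $\delta\le(2q)^{-s}/16$. By Lemma~\ref{l:ma}(ii), the processes in that lemma have $\alpha(k)\le k^{-s}$. They also have $|\theta|_{1,s-1/2}\le(2q)^s\delta\le1/16$. Thus
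\begin{equation}\label{eq:low}
\mathcal R_n(\mathcal I(a,\nu))\gtrsim n^{-2s/(2s+1)}\qquad\text{whenever }a\le s\text{ and }0<\nu\le s-1/2 .
\end{equation}
For $a>1$, take $s=a$ and $\nu=a-1/2$, and use $\mathcal I(a,\nu)\subset\mathcal W(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\begin{proof}
We use the burst process with $q=1$ and $\omega_1=0$.

(i) Take $\ell=4d$. By Lemma~\ref{l:burst}, $R(\widehat f,f_0)\ge4\sum_{d<j\le2d}\phi_j^2\gtrsim dp^2\asymp d^{1-2a}$.

(ii) Take $r=\lceil n^{1/(2a)}\rceil$ and $\ell=4r$. Then $r=o(H)$, $p\asymp n^{-1/2}$ and $p\le n^{-1/2}/8$. Extend $\widehat\phi^{(d)}$ by zeros. Since $g\ge4$, we have $\mathcal E_d\ge4|\widehat\phi^{(d)}-\phi|_2^2$. For $d<r$, Lemma~\ref{l:burst}(ii) gives $\mathcal E_d\gtrsim rp^2\asymp r/n$.

For $d\ge r$, put $\widehat\Gamma_{jk}=\frac1{4(n-H)}\sum_{t=H+1}^nX_{t-j}X_{t-k}$. The first $r$ normal equations are
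\[
\widehat\Gamma_{j0}=\sum_{k=1}^H\widehat\Gamma_{jk}\widehat\phi^{(d)}_k,\qquad1\le j\le r .
\]
By Lemma~\ref{l:basic}(i) and \eqref{eq:rho},
\[
\E\sum_{j=1}^r\sum_{k=1}^H(\widehat\Gamma_{jk}-\mathbf 1\{j=k\})^2\lesssim rH(n^{-1}+p^2)\to0 .
\]
So with probability tending to one this $r\times H$ matrix has operator norm at most $2$. On that event, $|\widehat\phi^{(d)}|_2^2\ge\Sigma/4$ simultaneously for all $d\ge r$, where $\Sigma=\sum_{j=1}^r\widehat\Gamma_{j0}^2$.

Condition on $B$. Each $\widehat\Gamma_{j0}$ is a multilinear polynomial of degree two in the signs, with quadratic part $(n-H)^{-1}\sum_t\xi_t\xi_{t-j}$. Hence $\E[\Sigma\mid B]\ge r/n$. By Bonami's lemma \cite[Chapter 9]{od}, the fourth moment of such a polynomial is at most $81$ times the square of its second moment. So $\E[\Sigma^2\mid B]\le81\,\E[\Sigma\mid B]^2$, and the Paley--Zygmund inequality gives $\PP(\Sigma\ge r/(2n))\ge1/324$.

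With probability at least $1/400$ we therefore have $|\widehat\phi^{(d)}|_2\ge\frac13\sqrt{r/n}$ for all $d\ge r$. On the other hand, $|\phi|_2\le\frac1{28}\sqrt{r/n}$ by Lemma~\ref{l:burst}(ii). Thus $\E\min_d\mathcal E_d\gtrsim r/n\asymp n^{-(2a-1)/(2a)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{sec:p3}
\begin{proof}
(i) Condition (E) implies (P) with $a=2$ and a larger $A$. Let $d=\lceil c^{-1}\log n\rceil$ and $\widetilde g=\sum_{|j|\le d}\widehat\gamma_je^{ij\omega}$. Lemma~\ref{l:basic}(i) gives $\E\|\widetilde g-g\|_2^2\lesssim d/n+e^{-2cd}$, and \eqref{eq:red} with $v=1/2$ yields $\mathcal R_n(\mathcal W_{\exp})\lesssim\log n/n$.

For the lower bound, apply Lemma~\ref{l:cube} with $q=\lfloor(8c)^{-1}\log n\rfloor$ and $\delta_0=1/16$. Then $\delta\le n^{-1/4}\le e^{-2cq}$ and $|\theta|_{1,\nu}\le(2q)^{\nu+1/2}\delta\to0$. By Lemma~\ref{l:ma}(ii) the processes lie in $\mathcal I_{\exp}(\nu)\subset\mathcal W_{\exp}$, and $\delta^2\asymp\log n/n$.

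(ii) By Lemma~\ref{l:iid}, $g\le K^2$ and $\sum_{j\ge k}\gamma_j^2\lesssim k^{-2u}$. Let $d=\lceil n^{1/(2s+1)}\rceil$. If $s=a$, then $\widetilde g=\sum_{|j|\le d}\widehat\gamma_je^{ij\omega}$ has $\E\|\widetilde g-g\|_2^2\lesssim d/n+d^{-2a}\lesssim d/n$.

If $s=\nu+1/2$, add to $\widetilde g$ the terms $S_{\lambda_j}(\widehat\gamma_j)e^{ij\omega}$ for $d<|j|\le n/2$, where $\lambda_j=n^{-1/2}(|j|/d)^\nu$. Lemmas~\ref{l:soft} and \ref{l:iid} with $p=2+2/\nu$ give
\[
\E\|\widetilde g-g\|_2^2\lesssim\frac dn+\frac{|\gamma|_{1,\nu}}{\sqrt n\,d^\nu}+\frac1n\sum_{j>d}\Big(\frac dj\Big)^2+n^{-2u}\lesssim\frac dn+n^{-2u}.
\]
In both cases \eqref{eq:red} with $v=u$ gives the upper bound.

The lower bound $n^{-2s/(2s+1)}$ is \eqref{eq:low}. For the other term, take $X_t=\epsilon_t+\delta\epsilon_{t-n-1}$ in \eqref{eq:ma}, with $\delta=(n+2)^{-u}/3$. Then $|\theta|_{1,\nu}\le1/3$, and by Lemma~\ref{l:ma}(ii) the process belongs to $\mathcal I(a,\nu)$. The target $f_0(\mathbf X')=\delta\epsilon'_{-n-1}$ is centered and independent of the training data and of $X'_{-1},\dots,X'_{-n}$. Hence every estimator has $R(\widehat f,f_0)\ge\sigma^2\delta^2\gtrsim n^{-2u}$.
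\end{proof}

\end{document}
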